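# The √3 Threshold for Compressing the Triangular Fuzzy Rescaling Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluating the Triangular Fuzzy Rescaling Distance ($d_{TR}$) uses all $n$ attributes of two records. This paper determines how far that information can be compressed for the exponent $\lambda=2$. Two parties hold one record each and must decide whether their distance is at most $r$ or at least $Dr$. For crisp records, a constant number of bits suffices for every $D>1$. We prove that for Triangular Fuzzy Numbers the optimal number is $\Theta(\log n)$ if $D<\sqrt3$, $\Theta(\log n/\log\log n)$ if $D=\sqrt3$, and $\Theta(1)$ if $D>\sqrt3$. The lower bounds allow arbitrary randomized, nonlinear and interactive methods. More generally, for the $\ell_2$-sum of any finite-dimensional norm, the jump from logarithmic to constant cost occurs exactly at the Euclidean distortion of that norm. As an application, every data-independent reduction of the number of fuzzy attributes with distortion below $\sqrt3$ must retain $n^{\Omega(1)}$ attributes.

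**Keywords:** Triangular Fuzzy Numbers, Fuzzy Distance, Communication Complexity, Dimension Reduction.

## 1 Introduction

Soria, Valls and Hernández [1] introduced $d_{TR}$ to compare tuples of Triangular Fuzzy Numbers (TFNs) measured on different scales. They point to its $O(n)$ cost and suggest using it in clustering and classification. In such applications long records are often replaced by short summaries, so it is natural to ask how much information a comparison needs.

For crisp data this distance threshold problem [2] is well studied. A constant number of bits suffices for $\ell_p$ with $p\le2$ [3, 4], and polynomially many are needed for $p>2$ [5]. With $\lambda=2$, however, $d_{TR}$ is the mixed norm $\ell_2^n(\ell_1^3)$, for which precision sampling gives summaries of polylogarithmic size [7]. The known obstructions for $\ell_2(\ell_1)$ need a growing inner dimension, both in streaming [6] and in embeddings [9, 10]. The closest general result is due to Andoni, Krauthgamer and Razenshteyn [8]: an $s$-bit protocol with factor $D$ yields an embedding into $\ell_{1-\varepsilon}$ with distortion $O(sD/\varepsilon)$. This cannot give a growing lower bound here, because $d_{TR}$ is within $\sqrt3$ of a Euclidean distance. To our knowledge, no such bound was known.

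We show that the optimal number of bits is

$$
\begin{cases}\Theta(\log n),&1<D<\sqrt3,\\ \Theta(\log n/\log\log n),&D=\sqrt3,\\ \Theta(1),&D>\sqrt3.\end{cases}\tag{1}
$$

The first and last cases extend to every finite-dimensional inner norm. For $\ell_2$-sums this gives an exact counterpart of [8]: bounded communication with factor $D$ forces an embedding into Hilbert space with distortion $D$, with no loss depending on $s$. The main new tool is Proposition 3, which controls an interactive protocol by its behavior on equal inputs.

Section 2 collects definitions and standard tools, and Section 3 proves the bounds. Section 4 illustrates the hard inputs, Section 5 treats attribute reduction, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Fuzzy Distances and Norms

**Definition 1 (Triangular Fuzzy Rescaling Distance [1]).** Let $\mathcal F$ consist of the $n$-tuples of TFNs with $a_i\le f_i^{(1)}\le f_i^{(2)}\le f_i^{(3)}\le b_i$, where $a_i<b_i$. For positive weights $\omega_i$ summing to one, $M>0$ and $\lambda=2$,

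$$
d_{TR}(\tilde f,\tilde g)=\frac M4\left(\sum_{i=1}^n\omega_i\left(\frac{|f_i^{(1)}-g_i^{(1)}|+2|f_i^{(2)}-g_i^{(2)}|+|f_i^{(3)}-g_i^{(3)}|}{b_i-a_i}\right)^2\right)^{1/2}.
$$

**Definition 2 (Euclidean Distortion).** Let $E=(\mathbb R^k,\|\cdot\|)$ be a normed space. Its Euclidean distortion $c(E)$ is the least $c$ such that $|u|_*\le\|u\|\le c|u|_*$ for some inner-product norm $|\cdot|_*$. The space $\ell_2^n(E)$ is $E^n$ with $\|z\|^2=\sum_i\|z_i\|^2$. We call $z_i$ the $i$-th *attribute* of $z$.

We write $|\cdot|$ for the standard Euclidean norm. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ may depend on $E$, $D$ and other fixed objects, but never on $n$ or the protocol.

### 2.2 Communication Cost

**Definition 3 (Communication Cost).** Alice holds $x$ and Bob holds $y$. Using shared randomness, they exchange $s$ bits, which form the *transcript*. The last bit is the answer. The cost of a metric space at factor $D>1$ is the least $s$ with the following property. For every bounded set of inputs and every $r>0$, some $s$-bit protocol accepts when $d(x,y)\le r$ (*near*) and rejects when $d(x,y)\ge Dr$ (*far*), each with probability at least $2/3$. The cost of $\ell_2^n(E)$ is denoted by $C_E(n,D)$.

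When the parties use only private coins, the probability of each transcript prefix is a function of $x$ times a function of $y$. This is the *rectangle property*.

### 2.3 Standard Tools

**Burkholder's inequality [11].** For a real martingale with $X_0=0$ and increments $dX_t$, the quantities $\mathbb EX_s^4$ and $\mathbb E\big(\sum_{t\le s}(dX_t)^2\big)^2$ agree up to absolute constant factors.

**Maximal inequality [12].** If $T$ preserves a probability measure, then $\mathbb E\sup_{N\ge1}\big(N^{-1}\sum_{t<N}|g\circ T^t|\big)^2\lesssim\mathbb Eg^2$.

**Euclidean tests [3].** In Hilbert space, $|x-y|^2\le r$ can be distinguished from $|x-y|^2\ge(1+\varepsilon)r$ with error $\eta$ using $O(\varepsilon^{-2}\log(1/\eta))$ bits, for $0<\varepsilon\le1$. To see this, take a shared Gaussian functional $g$ and a uniform phase $\phi$, as in [13]. Alice draws a sign with mean $\cos(g(x)/\sqrt r+\phi)$, and Bob does the same with $y$. The product of the signs has mean $\frac12e^{-|x-y|^2/2r}$, and repetition proves the claim.

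By binary search, a squared distance in $[n^{-3},n^2]$ can therefore be estimated within a factor $1.1$, with error probability $1/\log n$, using $O((\log\log n)^2)$ bits.

## 3 Communication Cost of the Rescaling Distance

### 3.1 Geometric Properties

**Proposition 1 (Isometry).** The cost of $(\mathcal F,d_{TR})$ equals $C_{\ell_1^3}(n,D)$.

*Proof.* The map
$$\tilde f_i\mapsto\frac{M\sqrt{\omega_i}}{4(b_i-a_i)}\big(f_i^{(1)},2f_i^{(2)},f_i^{(3)}\big)$$
is an isometry from $\mathcal F$ onto a bounded subset of $\ell_2^n(\ell_1^3)$ with nonempty interior. That subset contains a translated and scaled copy of every bounded set. ■

**Definition 4 (Matched Pair).** A matched pair of ratio $\Gamma$ consists of symmetric, finitely supported, nonnegative measures $\mu_0,\mu_1$ on $\mathbb Z^k$ such that:

a) they have the same total mass and the same matrix $\sum_u\mu_b(u)uu^{\mathsf T}$;

b) each support generates a group containing $2\mathbb Z^k$;

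c) $\sum_u\mu_0(u)\|u\|^2=1$ and $\sum_u\mu_1(u)\|u\|^2=\Gamma$.

The next statement is a form of a classical duality [14]. Its explicit pair uses the test vectors of Kwapień and Schütt [9].

**Proposition 2 (Existence).** If $1\le D<c(E)$, there is a matched pair with $\Gamma>D^2$. For $E=\ell_1^3$ there is one with $\Gamma=3$, and $c(\ell_1^3)=\sqrt3$.

*Proof.* No symmetric matrix $Q$ satisfies
$$\|u\|^2/D^2\le u^{\mathsf T}Qu\le\|u\|^2\qquad(u\in\mathbb Z^k),$$
since homogeneity and continuity would give $c(E)\le D$. The constraints at $e_l$ and $e_l+e_{l'}$ confine $Q$ to a compact set, so finitely many constraints are already inconsistent.

Farkas' lemma gives multipliers $\mu_0$ for the upper constraints and $\mu_1$ for the lower ones. They have equal second-moment matrices and satisfy $\sum\mu_1(u)\|u\|^2>D^2\sum\mu_0(u)\|u\|^2$. Symmetrize both, add the same small mass to both at each $\pm e_l$, and normalize. Then equalize the total masses with an atom at $0$.

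For $\ell_1^3$, let $\mu_0$ give mass $1/6$ to each $\pm e_l$. Let $\mu_1$ give mass $1/24$ to each $(\pm1,\pm1,\pm1)$ and $2/3$ to $0$. Both matrices equal $I/3$, and $\Gamma=3$. Every quadratic form has equal integrals under the two measures, so $c(\ell_1^3)\ge\sqrt3$. Equality follows from $|u|\le\|u\|_1\le\sqrt3|u|$. ■

### 3.2 Lower Bounds

Write $\langle\chi,g\rangle=\sum_u\chi(u)g(u)$. For $a,b\ge0$ put
$$\psi(a,b)=\frac{(a-b)^4}{(a+b)^2}\le(a-b)^2,\qquad\psi(0,0)=0.$$

The use of square roots of transcript probabilities comes from [5], where first differences are controlled. We need to control higher differences, with a remainder of fourth order.

**Proposition 3 (Diagonal Control).** Let $S$ be finite, and let $\chi,\chi':S\to\mathbb R$ each sum to zero. Consider a private-coin protocol on $S\times S$ with transcript probabilities $P_\tau(u,v)$, and put $\Phi_\tau(u)=\sqrt{P_\tau(u,u)}$. Then

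$$
\sum_\tau\Big|\sum_{u,v}\chi(u)\chi'(v)P_\tau(u,v)\Big|\lesssim\sum_\tau\Big[\langle\chi,\Phi_\tau\rangle^2+\langle\chi',\Phi_\tau\rangle^2+\sum_{u,v}\psi\big(\Phi_\tau(u),\Phi_\tau(v)\big)\Big].\tag{2}
$$

The constant depends only on $|S|$, $\max|\chi|$ and $\max|\chi'|$.

*Proof.* Run the protocol on independent uniform inputs $U,V$. Let $A_t(u)$ and $B_t(v)$ be $|S|$ times the conditional probabilities of $U=u$ and $V=v$ after $t$ bits. These are martingales that start at $1$ and lie in $[0,|S|]$.

By the rectangle property, $U$ and $V$ remain conditionally independent, and only the speaker's vector changes at each step. Hence every product $A_t(u)B_t(v)$ is a martingale. Its final value on transcript $\tau$ is $P_\tau(u,v)/w_\tau$, where $w_\tau$ is the probability of $\tau$. The left side of (2) is therefore
$$\mathbb E\big|\langle\chi,A_s\rangle\langle\chi',B_s\rangle\big|.$$

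Put
$$Z_t(u)=A_t(u)B_t(u),\qquad W=\sum_{u,v}\mathbb E\big(Z_s(u)-Z_s(v)\big)^4.$$
Let $T$ be the first time an entry of $A$ or $B$ is below $1/2$, with $T=s$ if this never happens.

Suppose Alice speaks at a time $t\le T$. Then $dZ_t(u)=B_{t-1}(u)\,dA_t(u)$, with $B_{t-1}(u)\ge1/2$. Since $\sum_udA_t(u)=0$, the numbers $dZ_t(u)$ are neither all positive nor all negative. Consequently,
$$|dA_t(u)|\le2|dZ_t(u)|\le2\max_v|dZ_t(u)-dZ_t(v)|.$$
The same holds for $B$ when Bob speaks. Apply Burkholder's inequality to the stopped martingales $A(u)-1$ and $B(u)-1$, and then to $Z(u)-Z(v)$. This gives

$$
\mathbb E(A_T(u)-1)^4+\mathbb E(B_T(u)-1)^4\lesssim W.\tag{3}
$$

In particular $\Pr[T<s]\lesssim W$. By boundedness, the left side of (2) is at most
$$O(W)+\mathbb E\langle\chi,A_T\rangle^2+\mathbb E\langle\chi',B_T\rangle^2.$$

The product $\langle\chi,A_t\rangle\langle\chi,B_t\rangle$ is a martingale starting at zero, so its mean at time $T$ is zero. Moreover, $A+B=Z+1-(A-1)(B-1)$. Using (3),
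$$
\mathbb E\langle\chi,A_T\rangle^2\le\mathbb E\langle\chi,A_T+B_T\rangle^2\lesssim\mathbb E\langle\chi,Z_T\rangle^2+W\le\mathbb E\langle\chi,Z_s\rangle^2+W.
$$
The term with $\chi'$ is treated identically.

It remains to use $Z_s(u)=\Phi_\tau(u)^2/w_\tau$ and $w_\tau\ge|S|^{-2}\max_u\Phi_\tau(u)^2$. First,
$$
W=\sum_{\tau,u,v}\frac{\big(\Phi_\tau(u)^2-\Phi_\tau(v)^2\big)^4}{w_\tau^3}\lesssim\sum_{\tau,u,v}\psi\big(\Phi_\tau(u),\Phi_\tau(v)\big).
$$
Second, for any fixed $o\in S$,
$$
\langle\chi,\Phi_\tau^2\rangle=2\Phi_\tau(o)\langle\chi,\Phi_\tau\rangle+\sum_u\chi(u)\big(\Phi_\tau(u)-\Phi_\tau(o)\big)^2.
$$
Squaring, dividing by $w_\tau$ and summing over $\tau$ bounds $\mathbb E\langle\chi,Z_s\rangle^2$ by a constant times the right side of (2). ■

The terms in (2) can be summed over all scales without a loss in the number of scales. The first estimate below is a standard square-function bound (compare [15]).

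**Proposition 4 (Summation over Scales).** Fix $u\in\mathbb Z^k$ and a finitely supported $\chi$ on $\mathbb Z^k$ that annihilates affine functions. Let $\Phi\ge0$ be a function on $(\mathbb Z/n)^k$, let $x$ be uniform, and let $h$ be a positive integer. Put $\mathcal D=\sum_{l=1}^k\mathbb E(\Phi(x+he_l)-\Phi(x))^2$. Then

$$
\sum_{j\ge0}4^{-j}\,\mathbb E\Big(\sum_v\chi(v)\Phi(x+2^jhv)\Big)^2\lesssim\mathcal D,\qquad\sum_{j\ge0}4^{-j}\,\mathbb E\,\psi\big(\Phi(x),\Phi(x+2^jhu)\big)\lesssim\mathcal D,
$$

with constants independent of $h$ and $\Phi$.

*Proof.* For a character $e^{i\xi\cdot x}$, let $\vartheta\in[-\pi,\pi]^k$ be congruent to $h\xi$ modulo $2\pi$. Since $|\hat\chi(\cdot)|\lesssim\min(1,|\cdot|^2)$,
$$\sum_{j\ge0}4^{-j}|\hat\chi(2^j\vartheta)|^2\lesssim|\vartheta|^2\lesssim\sum_l|e^{i\vartheta_l}-1|^2.$$
Parseval's identity gives the first estimate.

For the second, put $m(x)=\sup_{t\in\mathbb Z\setminus\{0\}}|\Phi(x+thu)-\Phi(x)|/|t|$. The maximal and triangle inequalities give
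$$\mathbb Em^2\lesssim\mathbb E\big(\Phi(x+hu)-\Phi(x)\big)^2\lesssim\mathcal D.$$
Charge each nonzero term to the endpoint where $\Phi$ is larger. At scale $j$, a point $x$ receives at most two terms, each bounded by
$$\min\big(4^{-j}\Phi(x)^2,\ 4^jm(x)^4/\Phi(x)^2\big).$$
These two geometric sequences cross at the value $m(x)^2$. The total charge to $x$ is thus $O(m(x)^2)$. ■

**Proposition 5 (Lower Bound).** Let $D>1$, and suppose $E$ has a matched pair of ratio $\Gamma$. If $\Gamma>D^2$, then $C_E(n,D)=\Omega(\log n)$. If $\Gamma=D^2$, then $C_E(n,D)=\Omega(\log n/\log\log n)$. Both bounds hold for inputs in $\{0,\dots,n-1\}^{kn}$.

*Proof.* Identify this set with $G=(\mathbb Z/n)^{kn}$, and consider first a deterministic $s$-bit protocol on $G\times G$. Let $u^{[i]}$ have $u$ in attribute $i$ and zeros elsewhere.

***Step 1.*** *Random inputs.* Let $\nu$ be a symmetric, finitely supported, nonnegative measure on $\mathbb Z^k$. Define $z_i=\sum_uN_{i,u}u$, where the $N_{i,u}$ are independent Poisson variables with means $\nu(u)$. We say that attribute $i$ receives $N_{i,u}$ *jumps* equal to $u$. Alice gets $x+z$ and Bob gets $x+z'$, where $x$ is uniform in $G$ and $z'$ is an independent copy of $z$.

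Transcript $\tau$ corresponds to a rectangle $R_\tau\times R'_\tau$. Put
$$p_\tau(x)=\Pr[x+z\in R_\tau],\qquad p'_\tau(x)=\Pr[x+z'\in R'_\tau],\qquad\Phi_\tau=\sqrt{p_\tau p'_\tau},$$
and define
$$
\mathcal H(u)=\sum_{i,\tau}\mathbb E_x\big(\Phi_\tau(x+u^{[i]})-\Phi_\tau(x)\big)^2,
$$
$$
\alpha(u)=\sum_i\sum_{\tau\text{ accepting}}\mathbb E_x\,p_\tau(x)\big(p'_\tau(x+u^{[i]})-p'_\tau(x)\big).
$$
All these quantities depend on $\nu$. The function $\sqrt{\mathcal H}$ is even and subadditive.

Let $P(\nu)$ be the acceptance probability. For a Poisson variable $N$, the derivative of $\mathbb Eg(N)$ in its mean is $\mathbb E[g(N+1)-g(N)]$. Hence

$$
\frac{\partial P}{\partial\nu(u)}=\alpha(u)+\alpha(-u).\tag{4}
$$

***Step 2.*** *A short transcript has little energy.* We claim the following Poisson analogue of the Fisher information bounds in [16]:

$$
\sum_u\nu(u)\mathcal H(u)\le4s\ln2.\tag{5}
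$$

Fix $x,\tau$ with $\Phi_\tau(x)>0$. Put $\rho_{i,u}=p_\tau(x+u^{[i]})/p_\tau(x)$, and define $\rho'_{i,u}$ likewise. Conditional on $x+z\in R_\tau$, the mean of $N_{i,u}$ is $\nu(u)\rho_{i,u}$. Jensen's inequality and the Poisson moment generating function give, for all real $y_{i,u}$,
$$
\sum_{i,u}\nu(u)\rho_{i,u}y_{i,u}\le\ln\frac1{p_\tau(x)}+\sum_{i,u}\nu(u)\big(e^{y_{i,u}}-1\big).
$$
Take $y_{i,u}=\ln\rho_{i,u}$, passing to a limit if $\rho_{i,u}=0$. Since $\rho\ln\rho-\rho+1\ge(1-\sqrt\rho)^2$, we obtain
$$\sum_{i,u}\nu(u)\big(1-\sqrt{\rho_{i,u}}\big)^2\le\ln\frac1{p_\tau(x)}.$$
The same holds for $\rho'$ and $p'_\tau$. Now $(1-\sqrt{\rho\rho'})_+\le|1-\sqrt\rho|+|1-\sqrt{\rho'}|$, so
$$
\sum_{i,u}\nu(u)\big(\Phi_\tau(x)-\Phi_\tau(x+u^{[i]})\big)_+^2\le2\Phi_\tau(x)^2\ln\frac1{\Phi_\tau(x)^2}.
$$
This is trivial when $\Phi_\tau(x)=0$. The numbers $\Phi_\tau(x)^2$ form a distribution on at most $2^s$ transcripts, so the sum over $\tau$ is at most $2s\ln2$. After averaging over $x$, the symmetry of $\nu$ shows that the positive parts contribute exactly half of the left side of (5). This proves the claim.

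***Step 3.*** *Two estimates for $\alpha$.* Fix $x$, $i$ and an integer $h\ge1$. Consider the private-coin protocol in which Alice, given $u$, plays $x+hu^{[i]}+z$, and Bob, given $v$, plays $x+hv^{[i]}+z'$. Apply (2), average over $x$ and sum over $i$. The resulting left side is at least
$$\Big|\sum_{u,v}\chi(u)\chi'(v)\,\alpha\big(h(v-u)\big)\Big|.$$
Taking $h=1$ and $\chi=\chi'=\mathbf 1_{\{u\}}-\mathbf 1_{\{0\}}$ gives, with an absolute constant,

$$
|\alpha(u)+\alpha(-u)|\lesssim\mathcal H(u).\tag{6}
$$

Next let $\kappa=\mu_1-\mu_0$. By symmetry and Definition 4a, $\kappa$ annihilates all polynomials of degree at most three. Thus the Laurent polynomial $\sum_u\kappa(u)\zeta^u$ vanishes to order four at $(1,\dots,1)$. Clear denominators and expand in the variables $\zeta_l-1$. Each term has at least four such factors, so it splits into two factors that both vanish to order two.

Therefore $\langle\kappa,g\rangle$ is a fixed finite sum of expressions $\sum_{u,v}\chi(u)\chi'(v)g(v-u)$, in which $\chi$ and $\chi'$ annihilate affine functions. Use (2) as above at each scale $2^jh$, and sum with Proposition 4:

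$$
\sum_{j\ge0}4^{-j}\Big|\sum_u\kappa(u)\alpha(2^jhu)\Big|\lesssim\sum_{l=1}^k\mathcal H(he_l).\tag{7}
$$

Put $\mu_t=(1-t)\mu_0+t\mu_1$. Definition 4b and the subadditivity of $\sqrt{\mathcal H}$ give, uniformly in $h$ and $t\in[0,1]$,

$$
\sum_{l=1}^k\mathcal H(2he_l)\lesssim\sum_u\mu_t(u)\mathcal H(hu).\tag{8}
$$

***Step 4.*** *Interpolation.* Let $0<\delta\le1/3$, $L=\lfloor\frac1{12}\log_2n\rfloor$ and $\theta=\delta^{-1/L}-1$. Define
$$m_0=\delta,\qquad m_j=\theta(m_0+\dots+m_{j-1})\quad(1\le j\le L).$$
These weights sum to $\delta(1+\theta)^L=1$. Let $\mu_t^{(j)}$ be the image of $\mu_t$ under $u\mapsto2^ju$, and set
$$\nu_t=n^{-2/3}\Big(m_0\mu_0+\sum_{j=1}^Lm_j4^{-j}\mu_t^{(j)}\Big).$$

Evaluate $\alpha$ and $\mathcal H$ at $\nu_t$, and write $K_j=|\sum_u\kappa(u)\alpha(2^ju)|$. Using (4), the definition of $m_j$, (7), (8) and (5), in that order,

$$
\begin{aligned}
\Big|\frac d{dt}P(\nu_t)\Big|&\le2n^{-2/3}\sum_{j=1}^Lm_j4^{-j}K_j=2\theta n^{-2/3}\sum_{q=0}^{L-1}m_q\sum_{j=q+1}^L4^{-j}K_j\\
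&\lesssim\theta n^{-2/3}\sum_{q=0}^{L-1}m_q4^{-q}\sum_l\mathcal H(2^{q+1}e_l)\lesssim\theta\sum_u\nu_t(u)\mathcal H(u)\lesssim\theta s.
\end{aligned}
$$

Along the path $(1+t)\nu_1$ with $t\ge0$, the derivative of $P$ is $O(s)$ by (4), (6) and (5). Hence, for every $\eta\ge0$,

$$
\big|P((1+\eta)\nu_1)-P(\nu_0)\big|\lesssim(\theta+\eta)s.\tag{9}
$$

Averaging over the coins extends (9) to randomized protocols.

***Step 5.*** *The distances.* Let $\eta\le1$. Under either measure in (9), some attribute receives two jumps in total with probability $O(n^{-1/3})$. There are $O(n^{1/3})$ jumps in expectation, each of length $O(n^{1/12})$, so reduction modulo $n$ affects a jump with probability $o(1)$.

Outside these events, the squared distance between the inputs is the sum of the squared norms of the jumps. This sum has mean $2n^{1/3}$ under $\nu_0$, and mean at least $2n^{1/3}(1+\eta)(1-\delta)\Gamma$ under $(1+\eta)\nu_1$. Its variance is $O(n^{1/3}4^L)=O(n^{1/2})$. By Chebyshev's inequality, it is within a factor $1\pm n^{-1/24}$ of its mean with probability $1-o(1)$.

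Set $r^2=2n^{1/3}(1+n^{-1/24})$ and choose the parameters as follows.

- If $\Gamma>D^2$, take $\eta=0$ and a constant $\delta$ with $(1-\delta)\Gamma>D^2$. Then $\theta=O(1/\log n)$.
- If $\Gamma=D^2$, take $\delta=1/\log n$ and $\eta=3\delta$. Then $(1+\eta)(1-\delta)\ge1+\delta$ and $\theta+\eta=O(\log\log n/\log n)$.

In both cases, with probability $1-o(1)$, the inputs are near under $\nu_0$ and far under $(1+\eta)\nu_1$. A correct protocol makes the left side of (9) at least $1/3-o(1)$, which proves both bounds. ■

### 3.3 Upper Bounds

From now on $z=y-x$, $n\ge2$, and $\beta=\max\{\|u\|:u\in[-1,1]^k\}$. The next protocol uses the sampling scheme of Braverman and Rao [17].

**Proposition 6 (Testing the Largest Attribute).** Fix $\gamma>0$ and $0<\eta<1$. For $K\ge1$ and bounded inputs, Alice can send $O(K)$ bits so that Bob accepts:

a) with probability at least $1-\eta$ if $\max_i\|z_i\|\le\gamma$ and $\sum_i(\|z_i\|^2+\|z_i\|^4\log n)\le K$;

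b) with probability at most $\eta$ if $\max_i\|z_i\|>\gamma+2\beta$.

*Proof.* The density $\varphi(t)=2(1-|t|)_+^3$ gives mass $\min(1,a)^4$ to $\{1-|t|\le a\}$. We first show that, for every real $h$,

$$
\int\varphi(t)\ln\frac{\varphi(t)}{\varphi(t-h)+1/n}\,dt\lesssim h^2+h^4\log n.\tag{10}
$$

Outside $I=\{1-|t|>2|h|\}$, the contribution is at most $16h^4\ln(2n)$. On $I$, the ratio $R=\varphi(t-h)/\varphi(t)$ lies in $[1/8,8]$ and satisfies $|R-1|\lesssim|h|/(1-|t|)$. Thus $-\ln R\le1-R+O((R-1)^2)$ there. Finally,
$$\int_I\varphi\,(1-R)\le1-\int_I\varphi(t-h)\,dt\le\min(1,3|h|)^4\le9h^2,\qquad\int_I\varphi\,(R-1)^2\lesssim h^2.$$
This proves (10).

With products taken over all $kn$ scalar coordinates, define
$$
P(w)=\prod_l\varphi(w_l-x_l),\qquad Q(w)=\mathbf 1\Big[\max_i\|w_i-y_i\|\le\gamma+\beta\Big]\prod_l\Big(\varphi(w_l-y_l)+\frac1n\Big).
$$
Then $P$ is a probability density, and $\int Q\le(1+O(1/n))^{kn}=O(1)$.

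In case b), $Q$ vanishes on the support of $P$. In case a), the indicator equals one on that support, so (10) gives $\mathbb E_P\ln(P/Q)\lesssim K$. The negative part of $\ln(P/Q)$ has mean at most $\int Q$. By Markov's inequality, there is a fixed $t=O(K)$ such that, in case a), $P\le2^tQ$ with $P$-probability at least $1-\eta/2$.

Choose a box, of volume $V\ge1$, that contains the region $\{(w,h):0<h<P(w)\}$ for every allowed $x$. The parties share $\lceil V\ln(2/\eta)\rceil$ independent uniform points of this box, each with an independent random label of $t'$ bits.

Alice sends the label of the first point with $0<h<P(w)$. If there is none she reports failure, and Bob rejects. Failure has probability at most $\eta/2$, and otherwise her $w$ has density $P$. Bob accepts if a point with $0<h<2^tQ(w)$ carries that label. This proves a).

In case b), Bob can accept only through a collision of labels. He considers $O(2^t)$ points in expectation, so $t'=t+O(1)$ suffices. ■

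**Proposition 7 (Logarithmic Upper Bound).** For every $E$ and $D>1$, $C_E(n,D)=O(\log n)$. A single message from Alice is enough for Bob to decide.

*Proof.* Scale so that $r=1$. Choose $\gamma$ with $(1+2\beta/\gamma)^2=D$, and put $\eta=(e^{-1}-e^{-D})/4$. Following [7, 18], both parties multiply attribute $i$ by $\gamma/\sqrt{\xi_i}$, where the $\xi_i$ are shared independent standard exponential variables. The new difference $\hat z$ satisfies
$$\Pr\Big[\max_i\|\hat z_i\|\le t\Big]=\exp\big(-\gamma^2\|z\|^2/t^2\big).$$

In the near case, $\sum_i\Pr[\|\hat z_i\|>t]\le\min(n,\gamma^2/t^2)$. Integrating over $0\le t\le\gamma$ gives
$$\mathbb E\sum_{i:\,\|\hat z_i\|\le\gamma}\big(\|\hat z_i\|^2+\|\hat z_i\|^4\log n\big)=O(\log n).$$
By Markov's inequality, Proposition 6a applies with probability at least $e^{-1}-\eta$ for a suitable $K=O(\log n)$. Bob therefore accepts with probability at least $e^{-1}-2\eta$.

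In the far case, Proposition 6b applies except with probability $e^{-D}$. Bob then accepts with probability at most $e^{-D}+\eta=e^{-1}-3\eta$. A constant number of repetitions separates the two cases. ■

**Proposition 8 (Critical Upper Bound).** $C_{\ell_1^3}(n,\sqrt3)=O(\log n/\log\log n)$.

*Proof.* Let $r=1$ and $\delta=(\log n)^{-1/4}$. Fix a small constant $\varepsilon>0$, and let $n$ be large. We call $|z_i|^2$ the *mass* of attribute $i$, and assume that all Euclidean tests and estimates succeed. Their total error probability can be made smaller than $1/20$.

***Step 1.*** *Test the Euclidean norm.* Near inputs have $|z|^2\le1$, and far inputs have $|z|^2\ge1$. Two Euclidean tests, using $O(\delta^{-2})$ bits, either settle the problem or certify that $1-\delta\le|z|^2\le1+\delta$.

Call attribute $i$ a *decoy* if $\|z_i\|^2>1.5|z_i|^2$ in the near case, or $\|z_i\|^2<2.5|z_i|^2$ in the far case. In these two cases we have, respectively,
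$$\sum_i\big(\|z_i\|^2-|z_i|^2\big)\le\delta,\qquad\sum_i\big(3|z_i|^2-\|z_i\|^2\big)\le3\delta.$$
All summands are nonnegative, so the decoys have total mass at most $6\delta$.

***Step 2.*** *Locate a band of scales.* Put
$$J=\Big\lfloor\frac{\log(1/\delta)}{\log(1/\varepsilon)}\Big\rfloor=\Theta(\log\log n),\qquad R=n^{2/J},\qquad t_j=2n^{-2}R^j\quad(0\le j\le J).$$
Let $F(t)=\sum_i\min(|z_i|^2,t)$. The quantity $\sum_it(1-e^{-|z_i|^2/t})$ lies between $(1-1/e)F(t)$ and $F(t)$. It is a squared Hilbert distance between functions of $x$ and $y$, because the Gaussian kernel is positive definite. With $O((\log\log n)^3)$ bits, the parties therefore obtain estimates $F_j$ within a factor $2$ of every $F(t_j)$.

We have $F_0\le4/n$, $F_J\ge1/4$ and $\varepsilon^J\ge\delta$. Hence some $j\ge1$ satisfies $F_{j-1}\le\varepsilon F_j$. Take the largest such $j$ and put $v=F_j$. Then $v\ge\varepsilon^{J-1}/4\ge\delta/(4\varepsilon)$.

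Call an attribute *good* if it is not a decoy and its mass exceeds $t_{j-1}$. There are at most $2v/t_{j-1}$ good attributes. The others have total mass at most $F(t_{j-1})+6\delta\le26\varepsilon v$. Consequently,
$$\sum_{i\text{ good}}\min(|z_i|^2,t_j)\ge v/2-26\varepsilon v\ge v/4.$$

***Step 3.*** *Isolate the band.* Using shared coins, keep each attribute independently with probability $p=\min(1,t_j/(\varepsilon v))$. As in [19], multiply each kept attribute by a random sign and add it to a random one of $d=\lceil R^3\rceil$ buckets. The new difference is $w=w'+w''\in\ell_2^d(\ell_1^3)$, where $w'$ comes from the good attributes. The following three statements hold.

- No two kept good attributes share a bucket, except with probability $(2R/\varepsilon)^2/d=o(1)$.
- The kept good attributes have mass at least $pv/8$, except with probability $16\varepsilon$. This is certain if $p=1$, and otherwise follows from Chebyshev's inequality for the masses truncated at $t_j$.
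- $|w''|^2\le\sqrt\varepsilon\,pv$, except with probability $26\sqrt\varepsilon$, by Markov's inequality.

On these events $|w''|\le\sqrt8\,\varepsilon^{1/4}|w'|$. Also, $\|w'\|^2/|w'|^2$ is at most $1.5$ in the near case and at least $2.5$ in the far case. For small $\varepsilon$, the ratio $\|w\|^2/|w|^2$ is therefore at most $1.6$ or at least $2.4$, respectively. Since $pv\ge n^{-2}$, we also have $n^{-3}\le|w|^2\le2n$.

***Step 4.*** *Finish in dimension $d$.* Obtain an estimate $W$ of $|w|^2$ within a factor $1.1$. Then $\|w\|^2\le1.76W$ in the near case and $\|w\|^2\ge2.18W$ in the far case. Proposition 7, with $D=1.1$ and error reduced to $1/10$, decides between them using $O(\log d)=O(\log n/\log\log n)$ bits. This dominates the earlier costs, and for small $\varepsilon$ the total error is below $1/3$. ■

### 3.4 The Threshold

**Proposition 9 (Threshold).** For every finite-dimensional normed space $E$,
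$$C_E(n,D)=\Theta(\log n)\ \text{ if }1<D<c(E),\qquad C_E(n,D)=\Theta(1)\ \text{ if }D>c(E).$$
For $d_{TR}$ with $\lambda=2$, any ranges and any positive weights, the cost is given by (1).

*Proof.* Propositions 2, 5 and 7 give the first statement. If $D>c(E)$, near inputs have $\sum_i|z_i|_*^2\le r^2$ and far inputs have $\sum_i|z_i|_*^2\ge(Dr/c(E))^2$, so one Euclidean test suffices. Propositions 1 and 2 transfer these bounds to $d_{TR}$. At $D=\sqrt3$, use Proposition 5 with $\Gamma=3$, together with Proposition 8. ■

## 4 Numerical Example

Take $n=4$, all ranges equal to $[0,10]$, equal weights and $M=100$. Let every attribute of $\tilde f$ be $(2,5,8)$, and consider

$$\tilde g=\big((4,5,8),(2,6,8),(2,5,10),(2,5,8)\big),$$
$$\tilde h=\big((3,5.5,9),(3,4.5,7),(1,5.5,7),(1,4.5,9)\big).$$

***Step 1.*** *Compute the differences from $\tilde f$.* In the coordinates $(f^{(1)},2f^{(2)},f^{(3)})$, they are $2e_1,2e_2,2e_3,0$ for $\tilde g$. For $\tilde h$ they are $(1,1,1),(1,-1,-1),(-1,1,-1),(-1,-1,1)$.

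***Step 2.*** *Compare second moments.* Both lists have $\sum_iz_iz_i^{\mathsf T}=4I$. A combination $\sum_i\gamma_iz_i$ with independent standard Gaussian coefficients thus has the same distribution in both cases.

***Step 3.*** *Compare distances.* We obtain $d_{TR}(\tilde f,\tilde g)=25\sqrt{0.03}\approx\mathbf{4.33}$ and $d_{TR}(\tilde f,\tilde h)=25\sqrt{0.09}=\mathbf{7.50}$. Their ratio is $\sqrt3$.

Here, inspecting a single attribute reveals the difference. Proposition 5 prevents this by scattering such patterns over about $\log n$ magnitudes, so that each is masked by the more numerous smaller ones.

## 5 An Application to Attribute Reduction

For crisp data, a random projection to a constant number of attributes preserves any given Euclidean distance within $1+\varepsilon$ with probability $3/4$. This is the fact behind the Johnson–Lindenstrauss lemma [20]. Johnson and Naor [21] showed that linear dimension reduction forces a norm to be nearly Euclidean, but their result places no restriction on a space already within $\sqrt3$ of Euclidean. Our matching bounds do, even for nonlinear maps.

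**Proposition 10 (Attribute Reduction).** Fix $1\le D<\sqrt3$ and a finite-dimensional normed space $E'$. Let $T:\mathcal F\to\ell_2^d(E')$ be a random map such that every pair satisfies
$$\Pr\Big[d_{TR}(\tilde f,\tilde g)\le\|T\tilde f-T\tilde g\|\le D\,d_{TR}(\tilde f,\tilde g)\Big]\ge\frac34.$$
Then $d\ge n^c$ for all large $n$, where $c=c(D,E')>0$. For every $D>\sqrt3$, such a map exists with $E'=\mathbb R$ and $d=O(1)$.

*Proof.* Choose $D<D'<\sqrt3$, and restrict to a copy in $\mathcal F$ of the finite input set of Proposition 5. The parties apply a shared sample of $T$. They then run Proposition 7 with threshold $Dr$, factor $D'/D$ and error $1/12$. This solves the problem at factor $D'$ with $O(\log(2d))$ bits, so $\log n\lesssim\log(2d)$.

For $D>\sqrt3$, apply the isometry of Proposition 1, pass to the Euclidean norm, and use a suitably scaled Gaussian projection. ■

Proposition 9 also covers other fuzzy representations, including the trapezoidal extension raised in [1]. Table 1 lists the thresholds, using the standard value $c(\ell_1^k)=\sqrt k$.

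**Table 1.** Factor below which $\Theta(\log n)$ bits are needed

| Attribute and inner distance | $E$ | Threshold |
|---|---|---|
| Crisp number | $\mathbb R$ | $1$ |
| TFN, Euclidean distance between vertices | $\ell_2^3$ | $1$ |
| Interval, sum of endpoint differences | $\ell_1^2$ | $\sqrt2$ |
| TFN, $d_{TR}$ | $\ell_1^3$ | $\sqrt3$ |
| Trapezoid, sum of vertex differences | $\ell_1^4$ | $2$ |

## 6 Conclusion

We determined the communication cost of $d_{TR}$ with $\lambda=2$, up to constant factors, for every approximation factor. Replacing $d_{TR}$ by a Euclidean distance loses a factor $\sqrt3$, and no method with bounded communication loses less. Among all norms on a fixed-dimensional attribute, only inner-product norms allow bounded communication at every accuracy.

The results have limitations. The upper bounds count bits and do not give fast algorithms, and the protocol at $D=\sqrt3$ uses interaction. Proposition 10 concerns maps chosen independently of the data. The best exponent in that proposition, and the corresponding question for reductions tailored to a finite data set, remain open.
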